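# Convergence Rates of Ordinal Comparison for Monotone Systems with Common Random Numbers: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Dai and Chen states that, for performance estimates that are nondecreasing in the random numbers, common random numbers maximize the convergence rate of ordinal comparison among coordinatewise couplings. We give a short proof that uses neither superadditive functions nor Fenchel–Legendre duality. The original paper describes the rate both as a Chernoff constant and as the exponent of the error probability. For the Chernoff constant, we prove the theorem from monotonicity alone. For the error exponent, we prove it under the original large deviation assumption outside one degenerate case, and we show by example that it can fail in that case. For quadrant dependent estimates and for finite monotone Markov chains, the error exponents are compared with no large deviation assumption and no exception.

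**Key Words.** Ordinal comparison, common random numbers, convergence rate, stop-loss order, quadrant dependence.

## 1. Introduction

Suppose that one of the designs $\theta_1,\dots,\theta_N$ of a discrete event dynamic system is to be selected, and that $\theta_1$ is the one with the largest performance measure $J(\theta)$. A simulation of length $t$ produces estimates $h(\theta_i,t)$, and the design with the largest estimate is chosen. The experimenter is free to couple the random numbers that drive the $N$ simulations. The question is which coupling makes the probability of a wrong choice decay fastest.

Selection by order was advocated by Ho, Sreenivas, and Vakili in Ref. 1, and Dai in Ref. 2 establishes exponential convergence for regenerative simulations. Glasserman and Vakili in Ref. 3 show that association helps in the comparison of Markov chains. The main result of Dai and Chen (Ref. 4, Theorem 5.1) is that, for monotone estimates and under a large deviation assumption, common random numbers (CRN) give the best rate among coordinatewise couplings.

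Their proof is the only one known to us. It rests on the inequality for superadditive functions of Refs. 5–6, on the identification of a convex rate function with a Fenchel–Legendre transform (Ref. 7), and on an interchange of infimum and supremum.

The proof given here needs none of these. Two subintervals of $[0,1]$ that extend to 1 are nested, and this implies that CRN minimize the expected amount by which a bad design overtakes the best one (Lemma 2.1). Markov's inequality and a truncation then compare the error probabilities directly, so their exponents never have to be computed (Theorem 5.1). These two proofs, with the definitions of Section 3, are the whole argument.

One point of the original statement needs correction. Reference 4 identifies the error exponent $R$ with a Chernoff constant $C$, but its assumptions allow a degenerate case in which the two differ. We prove the theorem for $C$ in all cases and for $R$ outside that case. Example 5.1 satisfies all the original hypotheses, yet CRN do not maximize $R$ in it, so the exception cannot be dropped. Sections 4 and 6, which the main proof does not use, show that the companion results on quadrant dependence and finite monotone Markov chains need no exception.

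The ingredients of Lemma 2.1 are classical. Optimality of CRN for monotone outputs at a fixed horizon goes back to Rubinstein, Samorodnitsky, and Shaked (Ref. 8) and to Glasserman and Yao (Ref. 9). Sixta and Rosenthal in Ref. 10 extend it to other costs by applying Ref. 5 one coordinate at a time. We use the same replacement of coordinates, but only for events, where each step is the elementary Fréchet bound. The integration from quadrant probabilities to expected excesses is a device of Hoeffding type, used for the stop-loss order by Dhaene and Goovaerts in Ref. 11. Deducing tail bounds from such an order is also a known technique; see Ref. 12. The contribution of this paper is the resulting direct proof and the treatment of the degenerate case.

## 2. An Inequality for Common Random Numbers

Let $\Omega=[0,1]^{\mathbb N}$, with the product Lebesgue measure $\mu$. A real Borel function on $\Omega$ is called *monotone* if it is nondecreasing in each coordinate. We write $x^+=\max\{x,0\}$. Expectations of nonnegative variables may be infinite.

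**Lemma 2.1.** Let $f$ and $g$ be monotone. Let the pairs $(U_k,V_k)$, $k\ge1$, be independent, with every $U_k$ and every $V_k$ uniform on $[0,1]$. Then, for all real $x,z,a$,

$$P[f(U)>x,\ g(U)\le z]\le P[f(V)>x,\ g(U)\le z],\tag{1}$$

$$E[(f(U)-g(U)-a)^+]\le E[(f(V)-g(U)-a)^+].\tag{2}$$

**Proof.** Put $A=\{f>x\}$, $B=\{g>z\}$, and

$$W^k=(U_1,\dots,U_k,V_{k+1},V_{k+2},\dots),\qquad p_k=P[W^k\in A,\ U\notin B].$$

Condition on all pairs but the $k$th. The events $W^{k-1}\in A$, $W^k\in A$, $U\in B$ become $V_k\in A'$, $U_k\in A'$, $U_k\in B'$, where each of $A',B'$ is empty or an interval containing 1. One of these two sets contains the other. Hence, with $|\cdot|$ denoting length,

$$P[U_k\in A',\ U_k\notin B']=(|A'|-|B'|)^+\le P[V_k\in A',\ U_k\notin B'].$$

Thus $p_k\le p_{k-1}\le\dots\le p_0$, and $p_0$ is the right side of (1).

Given $\eta>0$, choose a set $A_0$ that depends on finitely many coordinates, say the first $k$, with $\mu(A\triangle A_0)<\eta$. The sequences $U$ and $W^k$ agree in these coordinates, and both have law $\mu$. Therefore

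$$P[U\in A,\ W^k\notin A]\le\mu(A\setminus A_0)+\mu(A_0\setminus A)<\eta.$$

The left side of (1) is then at most $p_k+\eta\le p_0+\eta$, which proves (1).

For real $y$ and $w$, the set $\{z: y>z+a,\ w\le z\}$ has length $(y-w-a)^+$. Taking $x=z+a$ in (1) and integrating over $z$ gives (2). □

## 3. Convergence Rates of the Indicator Process

A simulation draws on a countable array of uniform random numbers, indexed by the event type and by the occurrence of that event. List the array of design $\theta_i$ as a sequence $U^i\in\Omega$, in the same order for all designs. Then

$$h(\theta_i,t)=f_{i,t}(U^i)$$

for a real Borel function $f_{i,t}$. No other feature of the model is needed.

**Definition 3.1.** A *scheme*, or coordinatewise coupling, is a joint law under which the vectors $(U^1_k,\dots,U^N_k)$, $k\ge1$, are independent and have uniform components. The CRN scheme is $U^1=\dots=U^N$.

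This is the class over which Ref. 4 optimizes. A star marks quantities computed under CRN.

The indicator process $I(t)$ equals 0 if some $h(\theta_i,t)$ exceeds $h(\theta_1,t)$, and equals 1 otherwise. For $i\ge2$, define

$$D_{i,t}=h(\theta_i,t)-h(\theta_1,t),$$

$$\Lambda_i(s)=\limsup_{t\to\infty}\frac1t\log E[e^{stD_{i,t}}],\qquad R_i(a)=-\limsup_{t\to\infty}\frac1t\log P[D_{i,t}>a].$$

**Definition 3.2.** The *Chernoff constant* and the *error exponent* are

$$C=\min_{i\ge2}\Big(-\inf_{s\ge0}\Lambda_i(s)\Big),\qquad R=-\limsup_{t\to\infty}\frac1t\log P[I(t)=0].$$

The probability $P[I(t)=0]$ lies between $\max_iP[D_{i,t}>0]$ and $N$ times this maximum. Consequently,

$$R=\min_{i\ge2}R_i(0).\tag{3}$$

**Assumption 3.1.** For every $i\ge2$:

(a) $\Lambda_i(s)<\infty$ for some $s>0$.

(b) There is a convex function $\phi_i:\mathbb R\to[0,\infty]$, with compact level sets $\{\phi_i\le c\}$, such that for all closed sets $F$ and open sets $O$,

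$$\limsup_{t\to\infty}\frac1t\log P[D_{i,t}\in F]\le-\inf_F\phi_i,\qquad \liminf_{t\to\infty}\frac1t\log P[D_{i,t}\in O]\ge-\inf_O\phi_i.$$

Assumption 3.1 of Ref. 4 imposes (a) and (b) on all couplings. It also requires that the moment generating functions be finite for small $s\geq0$, and that $\Lambda_i$ be a true limit and continuous. We do not use these further requirements.

**Definition 3.3.** A rate function $\phi$ is *degenerate* if $\phi(0)<\infty$ and $\phi(x)=\infty$ for all $x>0$.

**Remark 3.1.** Degeneracy forces $P[D_{i,t}\ge x]$ to decay faster than every exponential, for each $x>0$. Theorem 3.2 of Ref. 4, which gives $R=C$, overlooks this case. For instance, let $N=2$ and $h(\theta_1,t)=1$, and let $h(\theta_2,t)$ be the average of $t$ independent fair bits. Then $C=\log2$, but no error ever occurs, so $R=\infty$. For this reason we keep $C$ and $R$ apart.

## 4. Effect of Quadrant Dependence

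Following Ref. 13, a pair $(X,Y)$ is *positively quadrant dependent* (PQD) if

$$P[X\ge x,\ Y\ge y]\ge P[X\ge x]\,P[Y\ge y]\qquad\text{for all }x,y.$$

It is *negatively quadrant dependent* (NQD) if the reverse inequality always holds. By taking limits, $X\ge x$ may be replaced by $X>x$, and $Y\ge y$ by $Y>y$.

**Theorem 4.1.** Let $(X,Y)$ be a PQD pair, and let $(X',Y')$ be an NQD pair with the same marginal laws. Then, for every integer $n\ge1$,

$$P[X>Y]\le 2n\,P[X'>Y']+2^{-n}.$$

**Proof.** Put $q=P[X'>Y']$. Negative dependence gives

$$P[X>z]\,P[Y\le z]\le P[X'>z,\ Y'\le z]\le q\qquad\text{for all }z.$$

Let $z_0=-\infty$ and $z_j=\min\{z:P[X>z]\le2^{-j}\}$ for $j\ge1$. If $z<z_{j+1}$, then $P[X>z]>2^{-j-1}$, so $P[Y\le z]\le2^{j+1}q$. Positive dependence now gives

$$P[X>Y,\ z_j<X\le z_{j+1}]\le P[X>z_j]\,P[Y<z_{j+1}]\le2q.$$

Sum over $0\le j<n$ and add $P[X>z_n]\le2^{-n}$. □

Apply this to the pairs $(h(\theta_i,t),h(\theta_1,t))$ with $n=\lceil t^2\rceil$, and use (3). An independent pair is both PQD and NQD. Hence $R$ is at least its value under independence if all these pairs are PQD, and at most that value if all are NQD. This proves Theorems 4.1 and 4.3 of Ref. 4 for the error exponent, without Assumption 3.1.

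## 5. Maximization of the Convergence Rate

**Theorem 5.1.** Assume that every $f_{i,t}$ is monotone, and compare CRN with an arbitrary scheme.

(i) The Chernoff constants satisfy $C^*\ge C$.

(ii) Suppose that both schemes satisfy Assumption 3.1, and that there is no $i$ for which $\phi_i$ and $\phi_i^*$ are both degenerate. Then the error exponents satisfy $R^*\ge R$.

**Proof.** Fix $i\ge2$ and write $D_t=D_{i,t}$. Lemma 2.1, with $f=f_{i,t}$, $g=f_{1,t}$, $U=U^1$, $V=U^i$, gives

$$E[(D_t^*-a)^+]\le E[(D_t-a)^+]\qquad\text{for all }a.\tag{4}$$

(i) For $c>0$, we have $e^{cy}=c^2\int_{\mathbb R}(y-a)^+e^{ca}\,da$. Integrating (4) therefore gives $E[e^{cD_t^*}]\le E[e^{cD_t}]$. Hence $\Lambda_i^*\le\Lambda_i$ on $[0,\infty)$, and $C^*\ge C$.

(ii) Take $s$ from Assumption 3.1(a) for the competing scheme. For $t\ge1/s$ and all real $y$,

$$y^+\le t\,\mathbf 1_{\{y>0\}}+e^{st(y-t)},$$

because $y-t\le e^{st(y-t)}$. For $a<b$, Markov's inequality and (4) yield

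$$(b-a)\,P[D_t^*>b]\le E[(D_t-a)^+]\le t\,P[D_t>a]+e^{-st(t+a)}E[e^{stD_t}].$$

The last term is at most $e^{-st^2+O(t)}$. Therefore

$$R_i^*(b)\ge R_i(a)\qquad\text{whenever }a<b.\tag{5}$$

We claim that $R_i$, as a function with values in $[0,\infty]$, is continuous at 0 if $\phi_i$ is not degenerate. By Assumption 3.1(b) and the monotonicity of $R_i$,

$$\inf_{[-\eta,\infty)}\phi_i\le R_i(-\eta)\le R_i(\eta)\le\inf_{(\eta,\infty)}\phi_i\qquad(\eta>0).$$

As $\eta\downarrow0$, the right side tends to $\inf_{(0,\infty)}\phi_i$. The left side tends to $\inf_{[0,\infty)}\phi_i$, since the level sets are compact. These two limits agree if $\phi_i(0)=\infty$. Otherwise $\phi_i(x)<\infty$ for some $x>0$, and they agree because

$$\phi_i(\lambda x)\le(1-\lambda)\phi_i(0)+\lambda\phi_i(x)\to\phi_i(0)\qquad(\lambda\downarrow0).$$

This proves the claim, which applies equally to $R_i^*$.

Thus at least one of $R_i$ and $R_i^*$ is continuous at 0. In (5), take $b=0$, $a\uparrow0$ in the first case, and $a=0$, $b\downarrow0$ in the second. Either way $R_i^*(0)\ge R_i(0)$, and (3) completes the proof. □

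**Remark 5.1.** The right-continuity assumed in Ref. 4 is not needed. Moreover, $P[D_t^*>0]\le E[e^{stD_t^*}]$ for $s\geq0$, so monotonicity alone gives $R^*\ge C^*\ge C$. Thus part (i) already yields $R^*\ge R$ whenever the competing scheme satisfies the identity $R=C$ on which the original proof relies.

The next example shows that the exception in part (ii) cannot be removed.

**Example 5.1.** Number the inputs from 0. Customer $n\ge1$ arrives at time $n-u_n$ and stays for two time units. The total customer time accumulated by time $t$ is

$$G_t(u)=\sum_{n\ge1}\min\{2,(t-n+u_n)^+\}.$$

For $m\le t<m+1$, with $m\ge2$ an integer, only the terms $n=m-1,m,m+1$ depend on $u$. Each of them varies by at most 1, and the $m$th equals $t-m+u_m$.

Put $\delta_n=e^{-n^2}$. Let $\varepsilon(t)$ be linear between consecutive integers, with $\varepsilon(0)=0$ and $\varepsilon(n)=\delta_n$ for $n\ge1$. Consider two designs, driven by $U$ and $V$, with

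$$t\,h(\theta_1,t)=G_t(U),\qquad t\,h(\theta_2,t)=G_t(V)+\varepsilon(t)-(t-T)^+,\tag{6}$$

where $T=-\log(1-V_0)$ is an exponential failure time. Both estimates are continuous and nondecreasing in each input. They converge almost surely to $J(\theta_1)=2$ and $J(\theta_2)=1$. The Appendix realizes them in the model of Ref. 4.

Under any coupling, $D_t=D_{2,t}$ differs from $\min\{T/t,1\}-1$ by at most $4/t$. Since $P[T/t>x]=e^{-tx}$ for $x\ge0$, Assumption 3.1(b) holds with

$$\phi_2(x)=1+x\ \text{ on }[-1,0],\qquad \phi_2(x)=\infty\ \text{ elsewhere}.$$

All exponential moments are finite. From

$$E[e^{-s(t-T)^+}]=e^{-t}+\int_0^te^{-s(t-y)-y}\,dy,$$

we see that $\Lambda_2(s)=-\min\{s,1\}$ is a true limit and is continuous. Hence the full assumption of Ref. 4 holds for every coupling, and always $C=1$.

Under CRN, the two terms $G_t$ cancel. Therefore

$$P[D_t^*>0]=P[T>t-\varepsilon(t)]=e^{-t+\varepsilon(t)},$$

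and $R^*=1$.

Now use the scheme

$$U_0=V_0,\qquad U_n=V_n+\delta_n\pmod 1\quad(n\ge1).$$

Let $m\le t<m+1$ with $m\ge2$. If $V_n+\delta_n<1$ for $n=m-1,m,m+1$, then

$$G_t(U)\ge G_t(V)+\delta_m\ge G_t(V)+\varepsilon(t),$$

so $D_t\le0$. It follows that $P[D_t>0]\le3e^{-(m-1)^2}$, and thus $R=\infty>R^*$.

## 6. Finite Monotone Markov Chains

Let each design be a Markov chain $X(n,\theta)$ on a set of $d$ real numbers. Assume that the chain is stochastically monotone: for each $y$, the probability of a step from $x$ into $(-\infty,y]$ is nonincreasing in $x$. Generate the initial state and each transition by inversion from one random number. For integer $t$, let

$$h(\theta,t)=\frac1t\sum_{n=1}^tL(X(n,\theta),\theta),$$

with $L$ nondecreasing in the state. In this setting, Theorem 6.1 of Ref. 4 follows from a bound that holds at every horizon.

**Theorem 6.1.** For these chains and any scheme,

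$$P[D^*_{i,t}>0]\le(t+1)^d\,P[D_{i,t}>0]\qquad(i\ge2,\ t\ge1).$$

Moreover, $R^*\ge R$ and $C^*\ge C$.

**Proof.** Each new state is a nondecreasing function of the previous state and of the new random number. Hence every $f_{i,t}$ is monotone, and Theorem 5.1(i) gives $C^*\ge C$.

The value of $f_{1,t}$ is determined by the numbers of visits to the $d$ states, so its range $Z$ has at most $(t+1)^d$ points. By (1),

$$P[D^*_{i,t}>0]\le\sum_{z\in Z}P[f_{i,t}(U^1)>z,\ f_{1,t}(U^1)\le z]\le\sum_{z\in Z}P[f_{i,t}(U^i)>z,\ f_{1,t}(U^1)\le z].$$

Each term of the last sum is at most $P[D_{i,t}>0]$. This proves the bound, and (3) gives $R^*\ge R$. □

## 7. Appendix: The Counterexample as a Generalized Semi-Markov Process

The model of Ref. 4 has a countable state space and finitely many event types, each with independent, identically distributed clock samples. The estimate $h(\theta,t)$ is the time average of a reward $L(x,\theta)$ of the state $x$. Example 5.1 is obtained with the following six events.

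- A *tick* has clock 1 and is always active.
- An *arrival* is activated at time 0 and at each tick. Its $n$th clock is $1-u_n$. Section 5 of Ref. 4 expressly permits the use of $1-u$ in place of $u$.
- Three *departures* have clock 2 and are activated in rotation by successive arrivals. Three suffice, because customer $n$ leaves no later than customer $n+3$ arrives.
- A *failure* is activated once, at time 0, with clock $-\log(1-u_0)$.

Ties are resolved in the order departure, arrival, tick, failure. The state records the number $m$ of ticks so far and the set of active events.

For $\theta_1$, the reward is the number of active departures. For $\theta_2$, add $\varepsilon(m+1)-\varepsilon(m)$ to this number, and subtract 1 once the failure has occurred. Both rewards are bounded, and their integrals over $[0,t]$ are the expressions in (6).

The design can also be made to enter through the clocks alone. Begin with an idle unit of time with zero reward. During it, run one extra event whose clock is $1/2$ under $\theta_2$ and 2 under $\theta_1$, and cancel this event at time 1 if it has not occurred. The state records whether it occurred, so a single reward function serves both designs. This delays the accumulated rewards by one time unit and changes none of the rates.
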